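# TRYWEAVE: Logarithmic Regret for Workload-Adaptive HNSW Indexes without Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hierarchical Navigable Small World (HNSW) index can be fitted to its queries by rewiring the bottom layer within a degree cap. For their method REWEAVE, Li, Koudas and Mittal bound the regret over $T$ queries by $HD_T+O(K\log T/g^2)$. Here $K$ counts candidate edges, $g$ is a margin, $H$ caps the path length, and $D_T$ is the expected number of queries served on a graph other than the benchmark. The term $D_T$ can be linear in $T$, and their bound on it requires regular feedback on every candidate, installed or not.

We remove this term. Our method, TRYWEAVE, observes rewards only on traversed edges and has total regret $O(K\log T/g^2)$ for fixed path cap and batch length, with no coverage assumption. A variant that does not know $g$ loses a factor logarithmic in the degree cap. We prove a matching lower bound in $K$, $T$ and $g$. We also show that the original rewiring rule can have linear regret, and that no learner can obtain our bound for the absolute value of the regret.

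## 1 Introduction

Graph indexes such as HNSW [2] answer a nearest-neighbor query by walking toward it. Each node keeps at most $M$ out-edges, and the best use of these slots depends on the workload. REWEAVE [1] learns edge values from queries, navigates by upper confidence bounds (UCB), and periodically installs the highest-scoring candidates.

The main theorem of [1] is, to our knowledge, the best guarantee for this problem under bandit feedback. It states that

$$|\mathrm{Reg}(T)|\le HD_T+O\!\left(K\log T/g_{\rm nav}^2\right).\tag{1}$$

The second term pays for learning to navigate the benchmark graph. The whole cost of finding that graph is left in $D_T$.

A separate result of [1] gives $D_T=O(B+K/(\nu g_{\rm set}^2))$ for batch length $B$, provided every candidate is evaluated with probability at least $\nu>0$ on every query. When REWEAVE runs with bandit feedback, this condition fails as soon as one node has more than $M$ candidates.

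The difficulty is that an installed edge yields feedback only if a query reaches its source and the edge improves the distance. This may happen rarely or never, and meanwhile the edge displaces another. Optimism alone does not help: an edge that never improves keeps an infinite index and holds its slot forever.

We use a consequence of the degree cap. If the benchmark has an edge that the learner lacks, then the learner has an edge that the benchmark lacks. If the latter earns little, its slot is cheap to use for trials. If it earns much, those earnings offset the loss from the missing edge. TRYWEAVE sets its trial probabilities so that one of these two payments is always available.

Our contributions are:

- A degree-preserving rewiring method with logarithmic **total** regret under bandit feedback, independent of how often nodes are visited or edges improve (Theorem 1).
- A lower bound showing that the order $K\log T/g^2$ is optimal (Theorem 2).
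- Examples showing that the result requires a new rewiring rule, and cannot be reached by bounding $D_T$ or by counting mistakes (Proposition 3).

The paper is theoretical. Proofs are in the appendices.

## 2 Background and Problem Formulation

We use the single-path model of [1].

### 2.1 The walk and its feedback

Each node $u$ has a finite set $E(u)$ of candidate out-edges, its comparison universe. Put $n_u=|E(u)|$ and $K=\sum_u n_u$, summing over the nodes where an edge can be chosen. A graph installs at most $M$ candidates per node. A node is *contested* if $n_u>M$.

The learner is given the sets $E(u)$ and retains statistics for all candidates. We do not model the proposal buffers of [1], whose bound on $D_T$ assumes that the benchmark edges are always on offer.

Queries $q_1,\dots,q_T$ are independent draws from an unknown distribution, and $T\ge2$. A query determines an entry node. An edge *improves* if its destination is strictly closer to the query than its source. The walk accepts one installed improving edge at a time, until none exists or $H$ edges have been accepted. The graph may change between batches of $B$ queries.

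The *endpoint reward* of an accepted edge is $1$ if its destination is one of the $k$ true nearest neighbors, and $0$ otherwise. The total endpoint reward $\rho(P)$ of a walk $P$ satisfies

$$0\le\rho(P)\le\bar\rho:=\min\{H,k\}.$$

Let $I_t(e)$ indicate that query $t$ accepts $e$. After the walk, each accepted edge reveals its endpoint reward and a *credit* $Y_t(e)\in[0,1]$. The credit may be the endpoint reward itself or, for example, the recall of the search. No other edge is scored.

### 2.2 Benchmark and learning objective

Each candidate has a reference value $\theta(e)\in[0,1]$ for its credit. The benchmark graph $G^\dagger$ keeps the $\min\{M,n_u\}$ highest-valued candidates at each $u$. The benchmark policy accepts the highest-valued improving edge of $G^\dagger$.

Let $P_t^\dagger$ and $P_t$ be the walks of the benchmark and the learner on $q_t$, and let $G_t$ be the learner's graph. As in [1],

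$$\mathrm{Reg}(T)=\sum_{t\le T}\mathbb E\big[\rho(P_t^\dagger)-\rho(P_t)\big],\qquad D_T=\sum_{t\le T}\Pr(G_t\ne G^\dagger).$$

## 3 The TRYWEAVE Algorithm

Let $N_b(e)$ and $\widehat Q_b(e)$ be the number and mean of the credits of $e$ before batch $b$. Define

$$c_b(e)=\sqrt{\frac{2\log T}{N_b(e)}},\qquad U_b(e)=\widehat Q_b(e)+c_b(e),\qquad L_b(e)=\max_{b'\le b}\big(\widehat Q_{b'}(e)-c_{b'}(e)\big).$$

At count zero the upper and lower limits are $+\infty$ and $-\infty$. During batch $b$, the candidates at a node are *ranked* by decreasing $U_b$. Ties in $U_b$ or $L_b$ follow a fixed order. Set

$$\alpha=\frac1{4H},\qquad \Lambda=48\bar\rho H^2B.$$

Each contested node maintains trial probabilities $p_b(s,e)\ge0$ for $s\in\{1,\dots,M\}$ and $e\in E(u)$, with $\sum_e p_b(s,e)\le1$. We omit $u$ from node-level notation.

**Algorithm 1 (TRYWEAVE, batch $b$).**

1. **Base graph.** At each node, take the $\min\{M,n_u\}$ candidates with the largest $L_b$. At a contested node, place these *incumbents* in slots $1,\dots,M$ by increasing $L_b$. Its other candidates are *challengers*.
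2. **Trials.** *Open* each contested node independently with probability $\alpha$. At an open node, each slot $s$ independently draws $e$ with probability $p_b(s,e)$, and otherwise draws nothing. A drawn challenger replaces that slot's incumbent for this batch. Drawn incumbents are ignored and duplicates are merged.
3. **Navigation.** Serve the batch on the resulting graph, always accepting the highest-ranked installed improving edge. A query is *clean* if its walk consults the out-list of no open node.
4. **Estimation.** Record the credits, and compute two statistics at each contested node.
   - For a challenger $e$, let $a_b(e)$ be its number of acceptances in the batch, divided by $2B$. For an incumbent, let $a_b(e)=0$.
   - For a slot $s$, take each clean query that accepted its incumbent, and count the endpoint reward from that edge through the end of the walk. Let $d_b(s)$ be the total, divided by $\Lambda$.
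5. **Trial update.** Update the trial probabilities by one of the rules of §4.

The degree cap always holds. Moreover $a_b(e)\le1/2$ and $\sum_s d_b(s)\le1$.

## 4 Step 5: Choosing Trial Probabilities

Both rules try an edge more often after it has been accepted, and disturb a slot less often after it has earned reward. Fix a contested node and write $n=n_u$.

### 4.1 The Barrier Rule

This rule uses the margin $g$ of §5.1 through the threshold

$$m=\lceil128\,g^{-2}\log T\rceil .$$

It maintains a point $z_b=(x_b,y_b)$ in

$$\Omega=\Big\{(x,y)\in\big[\tfrac1{nT},1\big]^{E(u)}\times\big[\tfrac1T,1\big]^M:\ \sum_e x(e)\le2\sum_s y(s)\Big\},$$

starting from $x_1\equiv M/n$ and $y_1\equiv1$. It sets

$$p_b(s,e)=\frac{y_b(s)\,x_b(e)}{\sum_{e'}x_b(e')}.$$

After the batch, put $a_b'(e)=a_b(e)\mathbf 1[N_b(e)<m]$ and define $\tilde z=(\tilde x,\tilde y)$ by

$$\tilde x(e)=\frac{x_b(e)}{1-a'_b(e)},\qquad \tilde y(s)=\frac{y_b(s)}{1+y_b(s)d_b(s)}.$$

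Then $z_{b+1}=\arg\min_{z\in\Omega}D(z,\tilde z)$, where $D(w,z)=\sum_i\big(w_i/z_i-1-\log(w_i/z_i)\big)$. This is a step of log-barrier mirror descent [5, 6]. Over all nodes the rule stores $O(K)$ numbers.

### 4.2 The Account Rule

This rule needs no margin. Let $J=\lfloor\log_2(M+1)\rfloor$. For $1\le i\le J$, *tier* $i$ consists of slots $2^{i-1},\dots,2^i-1$. Slots outside the tiers draw nothing.

A challenger $e$ is *eligible* for tier $i$ if $U_b(e)\ge L_b(f)$ for every incumbent $f$ of that tier. Each pair of a tier and a candidate has an account, initially $W_1(i,e)=1$. For $s$ in tier $i$, set

$$p_b(s,e)=\frac{\mathbf 1[e\text{ eligible for }i]}{n\,W_b(i,e)}.$$

After the batch, put

$$a_b(i,e)=a_b(e)\mathbf 1[e\text{ eligible for }i],\qquad \delta_b(i)=\frac1{2n}\sum_{s\in\text{tier }i}d_b(s),$$

and update every account:

$$W_{b+1}(i,e)=W_b(i,e)-\big(W_b(i,e)-1\big)a_b(i,e)+\delta_b(i).\tag{2}$$

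Thus $1\le W_b(i,e)\le1+T$. The rule stores $O(K\log(2M))$ numbers.

## 5 Theoretical Analysis

### 5.1 Assumptions

We keep the first two assumptions of [1] and drop the third, on coverage.

**Assumption 1 (Bounded conditional means).** Let $\mathcal F_{t-1}$ be the history before $q_t$ arrives. For some $\kappa\ge0$,

$$\big|\mathbb E[Y_t(e)\mid\mathcal F_{t-1},I_t(e)=1]-\theta(e)\big|\le\kappa$$

whenever $I_t(e)=1$ has positive conditional probability.

As in [1], this is a condition on the run being analyzed. Neither rule uses $\kappa$.

**Assumption 2 (Margins).** For some $g\in(0,1]$:

- At each contested node, the $M$-th and $(M+1)$-th largest reference values differ by at least $2\kappa+g$.
- Each edge accepted by the benchmark exceeds, in reference value, every other improving edge of $G^\dagger$ at that node by at least $2\kappa+g$.

In the notation of [1], any positive $g\le\min\{g_{\rm set},g_{\rm nav}\}$ will do.

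### 5.2 The Main Guarantee

**Theorem 1 (Total regret).** Under Assumptions 1 and 2, TRYWEAVE with the barrier rule satisfies

$$\mathrm{Reg}(T)\le C\,\bar\rho\,H\,K\Big(B+\frac1{g^2}\Big)\log T,$$

where $C$ is an absolute constant. With the account rule, which is not given $g$, the same bound holds with an extra factor $\log(2M)$.

For fixed $H$ and $B$, finding the graph and navigating it together cost $O(K\log T/g^2)$. Bound (1) gives this order for navigation alone. It hides a factor $H$ where ours has $\bar\rho H$.

The proof bounds the regret of every prefix of the planned horizon. Restarting with horizons $(2B)^{2^r}$, $r=0,1,\dots$, therefore removes the need to know $T$ at the cost of a constant factor.

The proof also never uses that the queries are identically distributed. Traffic may drift arbitrarily between nodes and edges, as long as both assumptions hold with fixed references.

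### 5.3 Limits on Further Improvement

A *bandit learner* sees the entry node and which installed edges improve at each visited node. After the walk it sees the endpoint rewards of the accepted edges. It may rewire after every query. With endpoint credit, both versions of TRYWEAVE are bandit learners. Some restriction of this kind is needed to make feedback matter, since a learner that reads all coordinates can compute every label.

**Theorem 2 (Lower bound).** Let $H\ge3$, $M\ge1$ and $0<g\le1/16$. Take integers $n\ge\max\{H,M,g^{-2}\}$ and $T\ge n^8$. There is a family of Euclidean instances with endpoint credit, $k=\Theta(n)$ and $5n\le K\le7n$, satisfying both assumptions with $\kappa=0$, such that every bandit learner has

$$\mathrm{Reg}(T)\ge c\,HK\,g^{-2}\log T$$

on some member. Here $c>0$ is absolute, and the learner may know $T$, $g$ and the family.

In this range, for fixed $H$ and $B$, the minimax regret is therefore $\Theta(K\log T/g^2)$. For $M=1$ the navigation margin is vacuous, so Theorem 2 also shows that the set margin must appear in Theorem 1.

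Theorem 1 differs from (1) in two further ways: it changes the rewiring rule, and it is one-sided. Both changes are forced.

**Proposition 3.** Consider instances with $M=H=1$, $K=2$ and endpoint credit that satisfy both assumptions with $\kappa=0$ and $g=1/4$.

- (a) On one such instance, REWEAVE with bandit feedback has $\mathrm{Reg}(T)\ge T/8$ for all $T$.
- (b) For every learner and every $T$, some instance has $|\mathrm{Reg}(T)|\ge T/8$, and some instance has $D_T\ge T/4$.
- (c) For every bandit learner and every $T$, some instance has $\sum_t\mathbb E\big[(\rho(P_t^\dagger)-\rho(P_t))_+\big]\ge\sqrt T/8$.

By (c), any proof of a logarithmic bound must use the queries on which the learner beats the benchmark.

## 6 Related Work

The model, benchmark, assumptions and concentration argument are those of Li, Koudas and Mittal [1]. Charging routing errors to under-sampled edges is the UCB argument [3] in its sleeping-bandit form [4], as in [1]. In sleeping bandits the learner sees all available arms before choosing. Here it must first commit to $M$ of them.

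Wang and Chen [7] remove minimum triggering probabilities from combinatorial bandit bounds when the objective is a suitably smooth function of the arm means. Our objective is not determined by the reference values. Caching with feedback only on hits [8] shares the capacity constraint, but there the benchmark ranks items by the quantity being maximized.

Foster et al. [5] showed that the log barrier gives logarithmic bandit regret once multiplicative slack is allowed, and Wei and Luo [6] developed it for semi-bandits. Appendix C.1 adapts their calculation. Spending a surplus over a baseline on exploration appears in conservative bandits [9] and, with full information, in [10, 11]. What we add is the reduction of Appendix B, which obtains the required slack from the degree cap and splits multi-hop regret into per-node terms, together with the margin-free account rule.

Theorem 2 applies the classical change-of-measure method [12, 13] to a new two-level instance.

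## 7 Conclusion

The graph-mismatch term and the coverage assumption can both be removed from the regret guarantee for workload-adaptive HNSW. The resulting dependence on $K$, $T$ and $g$ is optimal. We leave open the best dependence on $H$ and $B$, and whether the factor $\log(2M)$ is needed when the margin is unknown.

## References

1. M. Li, N. Koudas, R. Mittal. REWEAVE: Online learning for workload-adaptive HNSW indexes. arXiv:2611.16060, 2026.
2. Y. Malkov, D. Yashunin. Efficient and robust approximate nearest neighbor search using hierarchical navigable small world graphs. *IEEE TPAMI*, 2020.
3. P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
4. R. Kleinberg, A. Niculescu-Mizil, Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 2010.
5. D. Foster, Z. Li, T. Lykouris, K. Sridharan, É. Tardos. Learning in games: Robustness of fast convergence. *NeurIPS*, 2016.
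6. C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.
7. Q. Wang, W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NeurIPS*, 2017.
8. A. Bura, D. Rengarajan, D. Kalathil, S. Shakkottai, J.-F. Chamberland-Tremblay. Learning to cache and caching to learn: Regret analysis of caching algorithms. arXiv:2004.00472, 2020.
9. Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. *ICML*, 2016.
10. E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
11. A. Sani, G. Neu, A. Lazaric. Exploiting easy data in online optimization. *NeurIPS*, 2014.
12. T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
13. T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
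14. N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

## A Estimation and Certification

Let $m$ be as in §4.1, and put $\bar m=m+B$. For the account rule, $m$ appears only in the analysis.

An edge is *mature* in batch $b$ if $N_b(e)\ge m$, which implies $c_b(e)\le g/8$. A walk accepts an edge at most once, so

$$\text{each edge is accepted at most }\bar m\text{ times in the batches where it is immature.}\tag{3}$$

Let $\mathcal G_b$ be the history before the trials of batch $b$ are drawn. Call batch $b$ *good* if

$$|\widehat Q_{b'}(e)-\theta(e)|\le\kappa+c_{b'}(e)$$

for all $b'\le b$ and all $e$ with $N_{b'}(e)>0$. Goodness is $\mathcal G_b$-measurable, and the good batches form an initial segment.

**Lemma A.1 (Concentration, after [1]).** All batches are good with probability at least $1-2KT^{-3}$.

*Proof.* Fix $e$ and let $\mu_t=\mathbb E[Y_t\mid\mathcal F_{t-1},I_t=1]$. By Hoeffding's lemma, applied given $\mathcal F_{t-1}$ and $I_t$, the process

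$$\exp\sum_{t'\le t}I_{t'}\big(\lambda(Y_{t'}-\mu_{t'})-\lambda^2/8\big)$$

is a supermartingale for every real $\lambda$. Stop it at the $r$-th observation and take $\lambda=\pm4\varepsilon$. The probability that $r$ observations occur and their average of $Y-\mu$ exceeds $\varepsilon$ in absolute value is then at most $2e^{-2r\varepsilon^2}$.

Take $\varepsilon=\sqrt{2\log T/r}$, sum over $r\le T$ and over $e$, and apply Assumption 1. ∎

At a contested node, let $\tau$ be the midpoint of the $M$-th and $(M+1)$-th largest reference values. Call $e$ *certified* if $L_b(e)>\tau$. Let $F_b$ be the set of uncertified benchmark edges at the node, and put $j_b=|F_b|$. Since $L_b$ is nondecreasing, $F_{b+1}\subseteq F_b$.

**Lemma A.2 (Separation).** The following hold in a good batch.

- (a) If the benchmark accepts $e^*$ at $u$, then every improving candidate at $u$ ranked above $e^*$ is immature.
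- (b) At a contested node, certified edges are benchmark edges, and mature benchmark edges are certified. Benchmark edges have $U_b>\tau$, and mature non-benchmark edges have $U_b<\tau$.
- (c) The certified edges are exactly the incumbents of slots $j_b+1,\dots,M$.

*Proof.* Every edge has $U_b\ge\theta-\kappa$ and $L_b\le\theta+\kappa$. A mature edge also has $U_b\le\theta+\kappa+g/4$ and $L_b\ge\theta-\kappa-g/4$.

For (a), any other improving candidate $e$ has $\theta(e)\le\theta(e^*)-2\kappa-g$. This follows from the second margin if $e\in G^\dagger$, and from the first otherwise. If $e$ is mature, then $U_b(e)<\theta(e^*)-\kappa\le U_b(e^*)$.

For (b), benchmark edges have $\theta-\kappa\ge\tau+g/2$, and the others have $\theta+\kappa\le\tau-g/2$. Combine these with the four inequalities above.

For (c), part (b) shows that exactly $M-j_b$ edges are certified. By definition they have the largest values of $L_b$. ∎

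## B Reducing Regret to Single Nodes

At a contested node $u$, let $F'_b$ be the set of challengers in $F_b$, and put

$$\bar y_b(s)=\sum_e p_b(s,e),\qquad \bar x_b(e)=\min\Big\{1,\sum_s p_b(s,e)\Big\}.$$

Appendix C shows that both rules have $\bar x_b>0$ on $F'_b$ in good batches. Define

$$\Gamma_u=\sum_{b\text{ good}}\Bigg[\frac12\sum_{s>j_b}\bar y_b(s)d_b(s)+\frac12\sum_{e\in F'_b}\frac{a_b(e)}{\bar x_b(e)}-\sum_{s\le j_b}d_b(s)\Bigg].\tag{4}$$

The three terms measure displaced benchmark edges, missing benchmark edges, and the earnings of uncertified slots.

**Proposition B.1 (Reduction).**

$$\mathrm{Reg}(T)\le12\bar\rho HK\bar m+48\bar\rho HB\sum_{u\text{ contested}}\mathbb E[\Gamma_u].$$

### B.1 Comparing three walks

Fix a query $t$ in a good batch $b$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_b,q_t]$. Under this conditioning, the batch's trials keep their original law.

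Let $P_t^0$ be the walk that Step 3 would take on the base graph. Let $\Pi$ be the longest common prefix of $P_t^0$ and $P_t^\dagger$. Ranks are frozen during the batch, so $\mathcal G_b$ and $q_t$ determine both. Define:

- $Z_t$ and $Z_t^0$, the indicators that $P_t$ and $P_t^0$ contain an immature edge;
- $C_t$, the indicator that the query is clean;
- $\mathrm{Miss}_t$, the indicator that $Z_t^0=0$ and $\Pi\ne P_t^\dagger$;
- $v_t(u,s)$, the reward of $P_t^0$ from the incumbent of slot $s$ at $u$ onward, including that edge, or $0$ if $P_t^0$ does not use it.

The walks $P_t$ and $P_t^0$ agree until they consult an open node, and $P_t^0$ consults at most $H$ nodes. Hence

$$C_t=1\ \Rightarrow\ P_t=P_t^0,\qquad\quad \mathbb E_t[C_t]\ge1-H\alpha=\tfrac34.\tag{5}$$

With $u$ ranging over contested nodes, put

$$\mathrm{Loss}_t=\sum_u\sum_{s>j_b}\mathbf 1[\text{slot }s\text{ at }u\text{ is replaced}]\,v_t(u,s),\qquad \mathrm{Gain}_t=\frac{C_t}{H}\sum_u\sum_{s\le j_b}v_t(u,s).$$

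**Lemma B.2 (One query).**

$$\rho(P_t^\dagger)-\rho(P_t)\le2\bar\rho(Z_t+Z_t^0)+\bar\rho\,\mathrm{Miss}_t+\mathrm{Loss}_t-\mathrm{Gain}_t.$$

*Proof.* At most $H$ of the values $v_t(u,s)$ are nonzero, so $\mathrm{Gain}_t\le\bar\rho$. This proves the claim if $Z_t+Z_t^0\ge1$.

Suppose $Z_t=Z_t^0=0$. Then $\rho(P_t^\dagger)\le\rho(\Pi)+\bar\rho\,\mathrm{Miss}_t$, so it suffices to show

$$\rho(P_t)\ge\rho(\Pi)-\mathrm{Loss}_t+\mathrm{Gain}_t.$$

*Clean query.* Here $P_t=P_t^0$. An edge of this walk in a slot $s\le j_b$ is mature and uncertified. By Lemma A.2(b) it is not in $G^\dagger$, so it comes after $\Pi$. Thus $v_t(u,s)\le\rho(P_t)-\rho(\Pi)$. There are at most $H$ such edges, so $\mathrm{Gain}_t\le\rho(P_t)-\rho(\Pi)$.

*Unclean query.* Here $\mathrm{Gain}_t=0$, and we are done if $P_t$ begins with $\Pi$. Otherwise let $f$ be the first edge of $\Pi$ that $P_t$ does not follow, and let $u$ be its source.

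If $f$ were installed, $P_t$ would accept an edge ranked above it. That edge would be immature by Lemma A.2(a), contradicting $Z_t=0$. So $f$ was replaced. It is a mature benchmark edge, so its slot $s$ exceeds $j_b$. Therefore

$$\rho(P_t)\ge\rho(\Pi)-v_t(u,s)\ge\rho(\Pi)-\mathrm{Loss}_t.\qquad∎$$

**Lemma B.3 (Misses produce observations).**

$$\mathrm{Miss}_t\le6H\,\mathbb E_t\Bigg[Z_t+2\sum_u\sum_{e\in F'_b}\frac{I_t(e)}{\bar x_b(e)}\Bigg].$$

*Proof.* Suppose $\mathrm{Miss}_t=1$. Let $u$ be the end of $\Pi$, and let $e^*$ be the benchmark's next edge. Since $\Pi$ has fewer than $H$ edges, $P_t^0$ consults $u$.

No improving base edge at $u$ is ranked above $e^*$. Otherwise $P_t^0$ would accept such an edge, and Lemma A.2(a) would give $Z_t^0=1$. It follows that $e^*$ is not a base edge, since $P_t^0$ would then accept it and $\Pi$ would be longer. So $u$ is contested and $e^*\in F'_b$.

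Let $O$ be the event that $u$ is open and no earlier node of $\Pi$ is. Then $\Pr(O)\ge\frac34\alpha\ge\frac1{6H}$, and on $O$ the learner follows $\Pi$ to $u$.

Let $A$ be the event that no slot of $u$ draws an improving challenger ranked above $e^*$, and put $\beta=\Pr(A\mid O)$. On $O\setminus A$ the learner accepts an edge ranked above $e^*$. By Lemma A.2(a),

$$\mathbb E_t[Z_t]\ge\frac{1-\beta}{6H}.$$

If $\beta>0$, condition on $O\cap A$. The slots remain independent, and slot $s$ draws $e^*$ with probability at least $p_b(s,e^*)$. So $e^*$ is installed with probability at least $1-\exp(-\bar x_b(e^*))\ge\bar x_b(e^*)/2$, and it is then accepted. Hence, for any $\beta$,

$$\mathbb E_t\left[\frac{2I_t(e^*)}{\bar x_b(e^*)}\right]\ge\frac{\beta}{6H}.$$

Adding the two bounds proves the lemma. ∎

### B.2 Proof of Proposition B.1

By Lemma A.1, batches that are not good contribute at most $\bar\rho T\cdot2KT^{-3}\le\bar\rho K$. All sums below run over good batches and their queries. Since goodness is $\mathcal G_b$-measurable, we may take conditional expectations inside these sums.

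By (3), $\sum_tZ_t\le K\bar m$. By (5), $Z_t^0\le\frac43\mathbb E_t[Z_t]$. Thus

$$\mathbb E\sum_t2\bar\rho(Z_t+Z_t^0)\le\tfrac{14}3\bar\rho K\bar m.$$

For a challenger, $\sum_{t\in b}I_t(e)=2Ba_b(e)$. Lemma B.3 therefore gives

$$\bar\rho\,\mathbb E\sum_t\mathrm{Miss}_t\le6\bar\rho HK\bar m+24\bar\rho HB\;\mathbb E\sum_{u,b}\sum_{e\in F'_b}\frac{a_b(e)}{\bar x_b(e)}.$$

By (5), $\sum_{t\in b}C_tv_t(u,s)=\Lambda d_b(s)$, so

$$\sum_t\mathrm{Gain}_t=\frac\Lambda H\sum_{u,b}\sum_{s\le j_b}d_b(s).$$

Slot $s$ is replaced with conditional probability at most $\alpha\bar y_b(s)\le\frac1{3H}\bar y_b(s)\,\mathbb E_t[C_t]$. Consequently

$$\mathbb E\sum_t\mathrm{Loss}_t\le\frac{\Lambda}{3H}\,\mathbb E\sum_{u,b}\sum_{s>j_b}\bar y_b(s)d_b(s).$$

Insert these four relations into Lemma B.2. The claim follows from $\Lambda/H=48\bar\rho HB$ and $1+\frac{14}3+6\le12$. ∎

## C Proof of Theorem 1

We bound $\Gamma_u$ on every sample path. Fix a contested node and put $n=n_u$. All batches considered are good.

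### C.1 The barrier rule

**Lemma C.1.** Under the barrier rule, $\Gamma_u\le3n+2n\log(nT)+n\bar m/B+1$.

*Proof.* We have $\bar y_b=y_b$, and the constraints of $\Omega$ give $\bar x_b\ge x_b/2>0$. Edges of $F_b$ are immature, so $a'_b=a_b$ on $F_b$. The $b$-th bracket of (4) is therefore at most

$$\gamma_b=\frac12\sum_sy_b(s)d_b(s)+\sum_{e\in F_b}\frac{a'_b(e)}{x_b(e)}-\sum_{s\le j_b}d_b(s).$$

Define a comparison point $w_b$. Its edge coordinates are $1$ on $F_b$ and $1/(nT)$ elsewhere. Its slot coordinates are $1$ for $s\le j_b$ and $1/T$ elsewhere. The edge coordinates sum to at most $j_b+1/T$, and the slot coordinates to at least $\max\{j_b,1/T\}$. Thus $w_b\in\Omega$. Also $w_{b+1}\le w_b$ coordinatewise.

Let $\Phi(w,z)=\sum_i(w_i/z_i+\log z_i)$, which differs from $D(w,z)$ by a function of $w$ alone. The Pythagorean inequality for Bregman projections [14, Lemma 11.3] gives $D(w,z_{b+1})\le D(w,\tilde z)$ for all $w\in\Omega$. Hence

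$$\begin{aligned}\Phi(w_b,z_{b+1})-\Phi(w_b,z_b)\le{}&\sum_e\Big(-\frac{w_b(e)a'_b(e)}{x_b(e)}-\log\big(1-a'_b(e)\big)\Big)\\&+\sum_s\Big(w_b(s)d_b(s)-\log\big(1+y_b(s)d_b(s)\big)\Big).\end{aligned}$$

Use $-\log(1-a)\le2a$ on $[0,\frac12]$, $\log(1+r)\ge r/2$ on $[0,1]$, and $\sum_sd_b(s)\le1$. This yields

$$\gamma_b\le\Phi(w_b,z_b)-\Phi(w_b,z_{b+1})+2\sum_ea'_b(e)+\frac1T.$$

Since $\Phi$ increases in $w$, we have $\Phi(w_{b+1},z_{b+1})\le\Phi(w_b,z_{b+1})$, so the potential terms telescope. At the start,

$$\Phi(w_1,z_1)\le(M+1)\frac nM+M\le3n.$$

On $\Omega\times\Omega$ we have $\Phi\ge-2n\log(nT)$. Finally, (3) gives $\sum_ba'_b(e)\le\bar m/(2B)$ for each $e$, and there are at most $T$ batches. ∎

### C.2 The account rule

**Lemma C.2.** Under the account rule, $\Gamma_u\le Jn\big(2\log(1+T)+3\bar m/B\big)$.

*Proof.* Call tier $i$ *free* in batch $b$ if $2^i-1\le j_b$, meaning that it holds no certified edge. Since $j_b$ is nonincreasing, each tier is free on an initial segment of the batches.

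*The first term of (4).* Only tiers that are not free contribute. In batch $b$, such a tier contributes at most $\sum_e\delta_b(i)/W_b(i,e)$.

By (2), $W_{b+1}(i,e)\ge(W_b(i,e)+\delta_b(i))(1-a_b(i,e))$. Take logarithms and use the two elementary inequalities of Appendix C.1 to get

$$\frac{\delta_b(i)}{W_b(i,e)}\le2\log\frac{W_{b+1}(i,e)}{W_b(i,e)}+4a_b(i,e).$$

When tier $i$ is not free, an eligible challenger has $U_b(e)>\tau$ and is uncertified. By Lemma A.2(b) it is immature. So by (3), the values $a_b(i,e)$ sum to at most $\bar m/(2B)$ over these batches. The batches are consecutive, so the logarithms telescope. Summing over $i$ and $e$ bounds the first term by

$$Jn\big(2\log(1+T)+2\bar m/B\big).$$

*The other two terms.* For $j_b\ge1$, let $i_b=\lfloor\log_2(j_b+1)\rfloor$. Tier $i_b$ is free, and $j_b<2^{i_b+1}$. Its incumbents have $L_b\le\tau$, so every $e\in F'_b$ is eligible for it. Thus, with $i=i_b$,

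$$\bar x_b(e)\ge\frac{2^{i-1}}{nW_b(i,e)}>0,\qquad \frac{a_b(e)}{2\bar x_b(e)}\le\frac n{2^i}\,W_b(i,e)\,a_b(i,e).$$

Fix $i$. The sets $F_b$ are nested, so fewer than $2^{i+1}$ distinct edges lie in $F_b$ over all batches with $i_b=i$.

For such an edge $e$, let $b_e$ be the last batch with $i_b=i$ and $e\in F_b$. In every batch $b\le b_e$, the edge is immature and tier $i$ is free. Summing (2), and using $W_{b_e+1}(i,e)\ge W_1(i,e)$,

$$\sum_{b\le b_e}W_b(i,e)a_b(i,e)\le\sum_{b\le b_e}\big(a_b(i,e)+\delta_b(i)\big)\le\frac{\bar m}{2B}+\sum_{b:\ i\text{ free}}\delta_b(i).$$

The batches with $i_b=i$ therefore contribute to the second term of (4) at most

$$2n\Big(\frac{\bar m}{2B}+\sum_{b:\ i\text{ free}}\delta_b(i)\Big)=\frac{n\bar m}B+\sum_{b:\ i\text{ free}}\ \sum_{s\in\text{tier }i}d_b(s).$$

Free tiers are disjoint subsets of $\{1,\dots,j_b\}$. After summing over $i$, the third term of (4) absorbs the last sum. The second and third terms together are thus at most $Jn\bar m/B$. ∎

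### C.3 Completion of Theorem 1

If $T<K$, then $\mathrm{Reg}(T)\le\bar\rho K$ and we are done. Otherwise $\log(n_uT)\le2\log T$.

Insert Lemma C.1 or C.2 into Proposition B.1. The two bounds follow from $\sum_un_u\le K$, $\bar m=O(B+g^{-2}\log T)$ and $J=O(\log(2M))$. ∎

## D Lower Bounds

### D.1 Euclidean realization

Take the corpus to be an orthonormal basis. A query then assigns each point an arbitrary *height*, namely its coordinate, and higher points are closer. The entry node is the highest of a designated set of points.

Let $k$ be the number of points in a construction, and add $k$ padding points incident to no candidate edge. On each query, give positive height to just enough padding points that exactly $k$ points are positive. The true neighbors are then the points of positive height.

### D.2 Proof of Theorem 2

**Candidates.** Put $\ell=\lfloor H/3\rfloor$.

- Each of the entries $u_1,\dots,u_n$ has edges to a safe node $s$ and a hub $h$.
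- The hub has edges to $z_1,\dots,z_n$ and to $M-1$ dummy nodes.
- Each $z_j$ has one edge to a gate $c_j$, and each gate has one edge to $y_1$.
- There is a chain $y_1\to\dots\to y_H$, and $s$ has one edge to $y_{H-\ell+1}$.

Thus $K=5n+M+H-1\in[5n,7n]$.

**References.** In instance $0$, set

$$\theta(u_i,s)=\tfrac14+g,\quad\theta(u_i,h)=\tfrac14,\quad\theta(h,z_1)=\tfrac12+g,\quad\theta(h,z_j)=\tfrac12\ \ (j\ge2).$$

All other references are $1$, and all gates are always off.

For $i\le n$ and $2\le j\le n$, instance $(i,j)$ raises $\theta(u_i,h)$ and $\theta(h,z_j)$ by $2g$. In addition, on queries entering at $u_i$, gate $c_j$ is on with probability $3/4$, independently of everything else.

**Queries.** Draw a uniform entry $u$ and an independent $\xi$ uniform on $[0,1]$. The heights are as follows.

| Point | Height |
|---|---|
| $u$ | $-2$ |
| other entries, dummies, gates that are off | $-3$ |
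| $s$ | $\theta(u,s)-\xi$ |
| $h$ | $\theta(u,h)-\xi$ |
| $z_j$ | $\theta(h,z_j)-\xi$ |
| a gate that is on | $1$ |
| $y_r$ | $1+r$ |

The edges from $u$ to $s$ and $h$, and from $h$ to each $z_j$, always improve. So a bandit learner's walk is independent of $\xi$, and Assumption 1 holds with $\kappa=0$. Assumption 2 follows from the listed references. At the hub, $G^\dagger$ keeps the dummies and the best $z_j$.

**Regret of each route.** We only help the learner by lifting its degree cap and completing its walks. On seeing the entry, it then picks either the safe route or a hub route through some $z_j$.

The safe route has mean reward $\ell+\frac14+g$. In instance $0$ the benchmark takes it, and every hub route is worse by at least $\ell-\frac12\ge H/10$.

In instance $(i,j)$, the benchmark goes through $z_j$ from $u_i$ and takes the safe route from the other entries. Its route from $u_i$ has mean reward $\frac34+4g+\frac34(H-2)$. This exceeds the safe route by at least $\frac{5H}{12}-1\ge\frac H{12}$. Every other hub route has mean at most $\frac34+3g$, which is below the safe route.

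Let $T_i$ count the queries entering at $u_i$. Let $S_{ij}$ count those sent through $z_j$, and put $S=\sum_{i,j}S_{ij}$. Then

$$\mathrm{Reg}_0\ge\frac H{10}\,\mathbb E_0[S],\qquad\mathrm{Reg}_{ij}\ge\frac H{12}\,\mathbb E_{ij}[T_i-S_{ij}].\tag{6}$$

**Information needed.** We have $\sqrt T\ge n^2T^{1/4}\ge\frac14ng^{-2}\log T$. So we may assume that the regret is at most $H\sqrt T$ on every instance.

Let $A=\{S_{ij}\ge T/(4n)\}$. By (6) and the inequalities of Markov and Chebyshev,

$$\Pr\nolimits_0(A)\le\frac{40n}{\sqrt T},$$

$$\Pr\nolimits_{ij}(A^c)\le\Pr\Big(T_i<\frac T{2n}\Big)+\Pr\nolimits_{ij}\Big(T_i-S_{ij}>\frac T{4n}\Big)\le\frac{4n}T+\frac{48n}{\sqrt T}.$$

Since $n\ge256$ and $T^{1/4}\ge n^2$, the sum of these probabilities is at most $\frac12T^{-1/4}$.

The Bretagnolle–Huber inequality [13, Theorem 14.2] states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. So the divergence $\mathrm{KL}_{ij}$ of the transcript law in instance $0$ from that in instance $(i,j)$ is at least $\frac14\log T$.

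**Information gained.** Consider a hub route whose first two edges have references $p<p'$. Their rewards take three joint values, with probabilities $p$, $p'-p$ and $1-p'$. Each probability is at least $1/8$ and changes by at most $2g$ between the two instances. Bounding KL by $\chi^2$ gives at most $96g^2$ per query. This contribution is zero unless the hub route starts at $u_i$ or uses $z_j$.

The gate adds $\log4\le2$ when both hold. By the chain rule,

$$\mathrm{KL}_{ij}\le96g^2\,\mathbb E_0\Big[\sum_{j'}S_{ij'}+\sum_{i'}S_{i'j}\Big]+2\,\mathbb E_0[S_{ij}].$$

Sum over the $n(n-1)$ alternatives and use $g^2n\ge1$:

$$\tfrac14n(n-1)\log T\le(192g^2n+2)\,\mathbb E_0[S]\le194g^2n\,\mathbb E_0[S].$$

By (6), $\mathrm{Reg}_0\ge H(n-1)\log T/(7760g^2)$. Since $K\le7n$, this proves the theorem. ∎

### D.3 Proof of Proposition 3

Use one entry node with two candidate edges $e$ and $e'$, realized as in Appendix D.1. Then $k=3$ and the corpus has six points.

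**(a)** Let both edges always improve, with mean rewards $3/4$ and $1$, and start with $e$ installed. REWEAVE rewires by running means. It gives an unobserved candidate the prior score $k$ divided by the corpus size, here $1/2$.

A $\pm1$ random walk with upward probability $3/4$ is positive at all times $t\ge1$ with probability $1/2$. So with probability $1/2$, the running mean of $e$ always exceeds $1/2$, and $e'$ is never installed. Each query therefore has expected regret at least $\frac12\cdot\frac14$.

**(b)** Let $e$ always improve and have a fair-coin reward. Let $e'$ improve with probability $1/(8T)$. When it improves, its reward is $1$ in one instance and $0$ in the other. The two benchmarks keep $e'$ and $e$ respectively, and earn expected totals $1/8$ and $T/2$.

The two runs can be coupled to agree with probability at least $7/8$. The learner's expected totals then differ by at most $T/8$. So the two regrets differ by at least $T/2-1/8-T/8\ge T/4$, and one has absolute value at least $T/8$.

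When the runs agree, each graph $G_t$ is wrong in at least one instance. The two values of $D_T$ therefore sum to at least $7T/8$.

**(c)** Keep $e$ as in (b). In instance $0$, the edge $e'$ never improves and has reference $0$. In instance $1$, it improves independently with probability $\varepsilon=T^{-1/2}$, and then has reward $1$.

Let $S$ count the queries on which $e'$ is installed. In instance $0$ the sum in (c) is at least $\mathbb E_0[S]/2$, so we may assume $\mathbb E_0[S]\le\sqrt T/4$.

Coupled runs separate only when $e'$ is installed and improves. This has probability at most $\varepsilon\,\mathbb E_0[S]\le1/4$. Hence $\mathbb E_1[S]\le\sqrt T/4+T/4\le T/2$.

In instance $1$, each query without $e'$ installed adds at least $\varepsilon/2$ to the sum. The total is at least $\sqrt T/4$. ∎
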